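# The Maximum Queue Length During a Busy Period for Symmetric Disciplines and Arbitrary Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $L$ be the maximum queue length during a busy period of the $M/G/1$ queue with arrival rate $\lambda<1$ and service requirement $S$ of mean one, under processor sharing or any other symmetric discipline. We show that $\mathrm{Ex}[L^k]$ lies within factors depending only on $k$ of $\int_0^1\delta(\theta)^{-k}\,d\theta$, where $\delta(\theta)=1-\lambda(1-\mathrm{Ex}[e^{-\theta S}])/\theta$. No further assumption on $S$ is needed. In particular, if $\Pr[S>x]\sim ax^{-\alpha}$ with $1<\alpha<2$, the moments of order $k<1/(\alpha-1)$ stay bounded as $\lambda\to1$. If instead $m=\mathrm{Ex}[S^2]/2$ is finite, then $\mathrm{Ex}[L]\sim m^{-1}\log\bigl(1/(1-\lambda)\bigr)$ and $\mathrm{Ex}[L^k]\sim k!\,\zeta(k)/\bigl(m(1-\lambda)^{k-1}\bigr)$ for $k\ge2$. We also show, for every symmetric discipline, that the rescaled queue length process, started empty, converges to reflected Brownian motion when $S$ has finite variance. It is tight, with continuous limit points, when the tail of $S$ is regularly varying with index $-\alpha$, $1<\alpha<2$.

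**Keywords:** Queueing theory, symmetric queues, processor sharing, heavy traffic, heavy tails.

**Subject Classification:** 60K25, 60F17, 90B22

## 1. Introduction

We consider the $M/G/1$ queue in which customers arrive at rate $\lambda<1$, with service requirements distributed as a positive random variable $S$ with $\mathrm{Ex}[S]=1$. We write $\varepsilon=1-\lambda$.

The discipline is assumed to be *symmetric* (see Kelly [K3, §3.3]). This means that there are numbers $\gamma(i,n)\ge0$, with $\sum_{1\le i\le n}\gamma(i,n)=1$, that govern both service and arrivals. When $n$ customers are present, the one in position $i$ is served at rate $\gamma(i,n)$. A customer whose arrival raises the number present to $n$ is inserted at position $i$ with probability $\gamma(i,n)$. The others keep their relative order. Processor sharing is the case $\gamma(i,n)=1/n$, and preemptive last-come-first-served is the case $\gamma(n,n)=1$.

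Let $Q(t)$ denote the number of customers present at time $t$, and let $L$ denote its maximum over a busy period. For exponentially distributed $S$ the discipline plays no role, and
$$\Pr[L>l]=\frac{(1-\lambda)\lambda^l}{1-\lambda^{l+1}}.$$
From this formula Eschenfeldt, Gross and Pippenger [E] obtained asymptotic expansions for the moments as $\lambda\to1$, beginning with
$$\mathrm{Ex}[L]\sim\log\frac1\varepsilon,\qquad \mathrm{Ex}[L^k]\sim\frac{k!\,\zeta(k)}{\varepsilon^{k-1}}\quad(k\ge2).\tag{1.1}$$

For general $S$, the equilibrium distribution of the queue length is still geometric, whatever the distribution of $S$ and whatever the symmetric discipline. The distribution of $L$, however, depends on both. Under preemptive last-come-first-served, $L$ is the number of generations in a Galton–Watson tree, and can be studied by iterating a generating function (see for example Slack [S]). Under processor sharing it is the largest population of a Crump–Mode–Jagers process (see Lambert, Simatos and Zwart [L2]). We know of no comparable representation for a general symmetric discipline. (For maxima under other disciplines, see Asmussen [A] and Nuyens [N].)

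Our aim is to determine the size of every moment of $L$, for all symmetric disciplines and all distributions of $S$ at once. The answer involves only the function
$$\delta(\theta)=1-\lambda\,\frac{1-\mathrm{Ex}[e^{-\theta S}]}{\theta},$$
which increases from $\varepsilon$ to $1$ on $(0,\infty)$. In Section 2, we shall show that for every integer $l\ge1$
$$\sup_{\theta>0}\frac{\theta}{\lambda}\bigl(1-\delta(\theta)\bigr)^{l+1}\;\le\;\Pr[L>l]\;\le\;C\sup_{0<\theta\le1}\theta\,e^{-c\sqrt{l\delta(\theta)}},\tag{1.2}$$
where $C$ and $c$ are positive absolute constants. In Section 3, we shall deduce our main result: for every real $k>0$,
$$c_k\int_0^1\frac{d\theta}{\delta(\theta)^k}\;\le\;\mathrm{Ex}[L^k]\;\le\;C_k\int_0^1\frac{d\theta}{\delta(\theta)^k}.\tag{1.3}$$
The positive constants $c_k$ and $C_k$ depend on $k$ alone, and not on $\lambda$, the distribution of $S$, or the discipline. Thus changing from one symmetric discipline to another changes each moment by at most a bounded factor.

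Changing the distribution of $S$ can have a much greater effect. If $\Pr[S>x]\sim ax^{-\alpha}$ with $a>0$ and $1<\alpha<2$, then as $\lambda\to1$
$$\mathrm{Ex}[L^k]\asymp\begin{cases}1,&k<1/(\alpha-1),\\ \log(1/\varepsilon),&k=1/(\alpha-1),\\ \varepsilon^{1/(\alpha-1)-k},&k>1/(\alpha-1),\end{cases}\tag{1.4}$$
where $\asymp$ means that the ratio is bounded above and below by positive constants. For an arbitrary fixed $S$, the mean $\mathrm{Ex}[L]$ stays bounded as $\lambda\to1$ if and only if
$$\int_1^\infty\frac{dx}{x\,\mathrm{Ex}[S\min(S,x)]}<\infty.\tag{1.5}$$
Heavy tails therefore make the moments of the maximum *smaller*. The fraction of time for which the queue is long does not change, but this time is concentrated in fewer busy periods.

In Section 4, we shall fix a distribution with $m=\mathrm{Ex}[S^2]/2<\infty$. We shall show that, for every symmetric discipline,
$$\Pr[L>l]\sim\frac{\varepsilon}{m\,(e^{\varepsilon l}-1)}\tag{1.6}$$
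as $\lambda\to1$ and $l\to\infty$ with $\varepsilon l$ bounded, and that as $\lambda\to1$
$$\mathrm{Ex}[L]\sim\frac1m\log\frac1\varepsilon,\qquad \mathrm{Ex}[L^k]\sim\frac{k!\,\zeta(k)}{m\,\varepsilon^{k-1}}\quad(k\ge2).\tag{1.7}$$
So (1.1) survives with only the factor $1/m$.

In Section 5, we shall turn to the whole queue length process, started empty. Heavy-traffic limits are known for preemptive last-come-first-served (Limic [L3]) and for processor sharing (Gromoll [G], and Lambert, Simatos and Zwart [L2]). For processor sharing with infinite variance, Lambert and Simatos [L1] established tightness for a particular Pareto distribution. For general symmetric disciplines, the distribution at a single time has been studied by Kella, Zwart and Boxma [K2] and by Fralix and Zwart [F]. Zwart [Z] has conjectured that with finite variance all these disciplines have the same limit process. We shall show that, whenever $m<\infty$,
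$$\varepsilon\,Q(mt/\varepsilon^2)\;\Rightarrow\;Z(t)\tag{1.8}$$
as processes, where $Z$ is reflected Brownian motion with drift $-1$ and variance $2$, started at $0$. When $\Pr[S>x]$ is regularly varying with index $-\alpha$, $1<\alpha<2$, we shall show that the suitably rescaled processes are tight and have continuous limit points. In this second case we do not identify the limit points, nor do we find leading constants in (1.4).

The upper bound in (1.2) and the results of Section 5 rest on one device. We estimate $Q(t)$ by a family of weighted counts of the customers, each sensitive to one scale of remaining service. A maximal inequality shows that the counts at adjacent scales stay close throughout the busy period, and its proof needs only the equilibrium distribution. We then pass from scale to scale, as in the chaining arguments of Kolmogorov and Dudley, until we reach the workload, which does not depend on the discipline.

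## 2. The Distribution

In this section we shall prove (1.2). The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

Let the busy period be $[0,T)$. Let $r_1(t),\ldots,r_{Q(t)}(t)$ be the remaining requirements of the customers, in order of position. The workload is $W(t)=\sum_i r_i(t)$, and its maximum over the busy period is $M$. Since $W$ is a nonnegative supermartingale until time $T$, with $\mathrm{Ex}[W(0)]=1$, we have
$$\Pr[M\ge x]\le1/x.\tag{2.1}$$
Let $R,R_1,R_2,\ldots$ be independent random variables with density $\Pr[S>x]$ on $(0,\infty)$.

*Proposition 1:* (Kelly [K3, §3.3]; see also Barbour [B1]) In equilibrium, a symmetric queue contains $n$ customers with probability $\varepsilon\lambda^n$. Given this event, their remaining requirements are distributed as $(R_1,\ldots,R_n)$.

A busy period and the idle period after it have expected total length $1/(\lambda\varepsilon)$. Hence, for every nonnegative measurable function $g$ of the state,
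$$\mathrm{Ex}\left[\int_0^Tg\bigl(r_1(t),\ldots,r_{Q(t)}(t)\bigr)\,dt\right]=\sum_{n\ge1}\lambda^{n-1}\,\mathrm{Ex}[g(R_1,\ldots,R_n)].\tag{2.2}$$
Since arrivals are Poisson, the expected number of arrivals in $(0,T)$ that find the state in a given set is $\lambda$ times the expected time spent in that set.

We define
$$h_\theta(x)=1-e^{-\theta x},\qquad d(\theta)=\mathrm{Ex}[h_\theta(R)].$$
The function $d$ is continuous and increases strictly from $0$ to $1$. Integration by parts gives $\mathrm{Ex}[h_\theta(S)]=\theta(1-d(\theta))$. Therefore $d(2)\ge1/2$, and
$$\delta(\theta)=\varepsilon+\lambda d(\theta),\qquad \max\bigl(\varepsilon,d(\theta)\bigr)\le\delta(\theta)\le\varepsilon+d(\theta).\tag{2.3}$$

We begin with the lower bound. Let
$$Y=\int_0^T\mathbf 1[Q(t)>l]\,e^{-\theta W(t)}\,dt.$$
Since $\lambda\,\mathrm{Ex}[e^{-\theta R}]=1-\delta(\theta)$, formula (2.2) gives
$$\mathrm{Ex}[Y]=\frac{(1-\delta(\theta))^{l+1}}{\lambda\,\delta(\theta)}.$$
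During the busy period, $e^{-\theta W}$ lies in $[0,1]$ and has drift $\theta\delta(\theta)e^{-\theta W}$. From any state, therefore, the expected integral of $e^{-\theta W}$ over the rest of the busy period is at most $1/(\theta\delta(\theta))$. Applying this at the first time that $Q$ exceeds $l$, we obtain
$$\mathrm{Ex}[Y]\le\frac{\Pr[L>l]}{\theta\delta(\theta)}.$$
This proves the lower bound in (1.2).

For the upper bound we need the following maximal inequality.

*Proposition 2:* Let $\phi=a\,h_\theta+a'h_{\theta'}$, where $0<\theta'\le\theta$ and $|a|+|a'|\le1$. Let $\mu=\mathrm{Ex}[e^{\phi(R)}]$, and suppose that $\lambda\mu<1$. Then for $b>0$,
$$\Pr\Bigl[\sum_i\phi(r_i(t))\ge b\text{ for some }t<T\Bigr]\le\frac{13\,\theta\,\delta(\theta)}{(1-\lambda\mu)(e^b-1)}.$$

To prove this, abbreviate $h=h_\theta$, $d=d(\theta)$ and $\delta=\delta(\theta)$. We have
$$|\phi|\le h\le1,\qquad|e^\phi-1|\le2h,\qquad|\phi'|\le\theta,\qquad|\phi'-\phi'(0)|\le\theta h.$$
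Let $F(t)=\exp\sum_i\phi(r_i(t))$. Since $\phi(0)=0$, this process does not jump at departures, and $F(T)=1$. Its drift is
$$F(t)\sum_i\gamma(i,Q(t))\,\bigl(\kappa-\phi'(r_i(t))\bigr),$$
where
$$\kappa=\lambda\,\mathrm{Ex}[e^{\phi(S)}-1]=\lambda\,\mathrm{Ex}[\phi'(R)e^{\phi(R)}].$$

The arrival and service terms in this drift nearly cancel. Indeed $|\phi'e^\phi-\phi'(0)|\le3\theta h$, so
$$|\kappa-\phi'(0)|\le\varepsilon\theta+3\lambda\theta d\le3\theta\delta.$$
It follows that
$$\mathrm{Ex}\bigl[e^{\phi(R)}\,|\kappa-\phi'(R)|\bigr]\le e\theta(3\delta+d)\le4e\theta\delta.$$
We now apply (2.2), using $\sum_i\gamma(i,n)=1$. The expected integral over $[0,T)$ of the absolute value of the drift is at most
$$\sum_{n\ge1}\lambda^{n-1}\mu^{n-1}\cdot4e\theta\delta=\frac{4e\theta\delta}{1-\lambda\mu}.$$

Next, $e^\phi\ge1-h$ implies $1-\lambda\mu\le\delta$. Hence
$$\mathrm{Ex}[F(0)]-1\le2\,\mathrm{Ex}[h(S)]\le2\theta\le\frac{2\theta\delta}{1-\lambda\mu}.$$
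Let $\sigma$ be the first time at which $F\ge e^b$. Up to time $\min(\sigma,T)$, both $F$ and its drift are bounded, and $\mathrm{Ex}[T]<\infty$. Optional stopping therefore gives
$$(e^b-1)\Pr[\sigma<T]\le\mathrm{Ex}[F(\min(\sigma,T))]-1\le\frac{(2+4e)\,\theta\delta}{1-\lambda\mu},$$
which proves the proposition.

The weighted counts that we shall use are
$$A_\theta(t)=\frac1{d(\theta)}\sum_ih_\theta(r_i(t)).$$
In equilibrium, each of them has conditional mean $Q$ given $Q$.

*Proposition 3:* Suppose that $d(\theta')=d(\theta)/2$, that $0<\eta\le1$, and that $l>0$. The probability that $|A_\theta(t)-A_{\theta'}(t)|\ge\eta\,(A_\theta(t)+l)$ for some $t<T$ is at most
$$\frac{C\,\theta}{\eta^2\,\bigl(\exp(\eta^2ld(\theta)/8)-1\bigr)}.$$

To prove this, take
$$\phi=\frac\eta8\bigl(\pm(h_\theta-2h_{\theta'})-\eta h_\theta\bigr)$$
with either sign. Its coefficients satisfy the hypothesis of Proposition 2. Since $0\le h_{\theta'}\le h_\theta$, we have $|\phi|\le\eta h_\theta/4$. Also $\mathrm{Ex}[\phi(R)]=-\eta^2d(\theta)/8$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ now gives $\mu\le1-\eta^2d(\theta)/16$, and so $1-\lambda\mu\ge\eta^2\delta(\theta)/16$. Finally,
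$$\sum_i\phi(r_i)=\frac{\eta\,d(\theta)}8\bigl(\pm(A_\theta-A_{\theta'})-\eta A_\theta\bigr).$$
Thus Proposition 2, with $b=\eta^2ld(\theta)/8$, yields the stated bound.

We can now prove the upper bound in (1.2). Define $\theta_j$ by $d(\theta_j)=d_j=2^{-j-1}$, so that $2\ge\theta_0>\theta_1>\cdots$. Let $J$ be the least $j\ge0$ for which $d_j\le\max(\varepsilon,1/l)$. Then $d_J\ge\max(\varepsilon,1/l)/2$. Consequently
$$ld_j\ge2^{J-j-1},\qquad\delta(\theta_j)\le3d_j\qquad(0\le j\le J).\tag{2.4}$$

If $L>l$, some arrival in $(0,T)$ finds exactly $l$ customers. The random variable $h_{\theta_0}(R)/d_0$ lies in $[0,2]$ and has mean $1$. By (2.2) and Hoeffding's inequality, the expected number of arrivals that find $l$ customers and $A_{\theta_0}<l/2$ is at most $e^{-l/8}$. An arrival can only increase $A_{\theta_0}$. So, apart from an event of probability at most $e^{-l/8}$, the event $L>l$ implies that $A_{\theta_0}(t)\ge l/2$ for some $t<T$.

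For $j<J$, set $\eta_j=(ld_j)^{-1/4}/60$. Since $ld_{J-1}>1$ when $J\ge1$, we have $\sum_{j<J}\eta_j<1/8$. By Proposition 3, the inequality
$$A_{\theta_{j+1}}+l\ge(1-\eta_j)(A_{\theta_j}+l)$$
holds throughout the busy period, apart from an event of probability at most $C\theta_je^{-c\sqrt{ld_j}}$. If all these inequalities hold at a time when $A_{\theta_0}\ge l/2$, then at that time
$$A_{\theta_J}\ge\frac78\cdot\frac{3l}2-l\ge\frac l4.$$

It remains to bound the probability that $A_{\theta_J}$ reaches $l/4$. Suppose first that $\varepsilon\ge1/l$, so that $d_J\le\varepsilon$. We apply Proposition 2 with $\phi=h_{\theta_J}/4$ and $b=ld_J/16$. Here $\mu\le1+d_J/2$, so $1-\lambda\mu\ge\varepsilon/2\ge\delta(\theta_J)/4$. The probability is therefore at most $52\,\theta_J/(e^{ld_J/16}-1)$.

Suppose next that $\varepsilon<1/l$, so that $1/2\le ld_J\le1$. Since $A_{\theta_J}\le\theta_JW/d_J$, the event requires $M\ge1/(8\theta_J)$. By (2.1), its probability is at most $8\theta_J$.

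In both cases the bound is at most $C\theta_Je^{-c\sqrt{ld_J}}$. Altogether,
$$\Pr[L>l]\le e^{-l/8}+C\sum_{0\le j\le J}\theta_j\,e^{-c\sqrt{ld_j}}.$$
We split each exponential in the sum into two equal factors. By (2.4), the first factors have a bounded sum, and the second factor is at most $\exp\bigl(-(c/2)\sqrt{l\delta(\theta_j)/3}\bigr)$. We may then replace $\theta_j$ by $\theta_j/2\le1$ at the cost of a factor $2$, because $\delta$ is increasing. Since $\delta\le1$, the term $e^{-l/8}$ is absorbed by the value $\theta=1$ in the supremum. This completes the proof of (1.2).

## 3. The Orders of the Moments

In this section we shall derive (1.3), (1.4) and (1.5) from (1.2).

If $f$ is nonnegative and decreasing, then $\theta f(\theta)\le\int_0^1f$ for $0<\theta\le1$. Hence (1.2) gives
$$\Pr[L>l]\le C\int_0^1e^{-c\sqrt{l\delta(\theta)}}\,d\theta.$$
Summation by parts now yields
$$\mathrm{Ex}[L^k]\le1+C_k\int_0^1\sum_{l\ge1}l^{k-1}e^{-c\sqrt{l\delta(\theta)}}\,d\theta.$$
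The inner sum is at most $C_k\delta(\theta)^{-k}$. Since $\delta\le1$, this proves the upper bound in (1.3).

For the lower bound, let $y\ge2$. The set of $\theta\in(0,1]$ with $1/\delta(\theta)\ge y$ is either empty or an interval $(0,\theta^*]$. In the latter case (1.2), with $l=\lfloor y\rfloor$, gives
$$\Pr[L>y]\ge\theta^*(1-1/y)^{y+1}\ge\theta^*/8.$$
So in either case the set has measure at most $8\Pr[L>y]$. Multiplying by $ky^{k-1}$ and integrating over $y$, we obtain
$$\int_0^1\frac{d\theta}{\delta(\theta)^k}\le2^k+8\,\mathrm{Ex}[L^k].$$
Since $L\ge1$, this completes the proof of (1.3).

To evaluate the integral, we use (2.3) together with
$$d(\theta)=\frac{\mathrm{Ex}[\theta S-1+e^{-\theta S}]}{\theta}\asymp\mathrm{Ex}[S\min(\theta S,1)].\tag{3.1}$$
If $\Pr[S>x]\sim ax^{-\alpha}$ with $1<\alpha<2$, then $\delta(\theta)\asymp\varepsilon+\theta^{\alpha-1}$ on $(0,1]$, and (1.4) follows. In general, $\mathrm{Ex}[L]$ stays bounded if and only if $\int_0^1d\theta/d(\theta)<\infty$. The substitution $x=1/\theta$ turns this condition into (1.5).

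Applying Jensen's inequality to the exact expression in (3.1) gives $d(\theta)\ge\theta/3$ on $(0,1]$, for every $S$. Thus (1.2) also yields the universal bound
$$\Pr[L>l]\le\frac Cl\,e^{-c\sqrt{\varepsilon l}}.\tag{3.2}$$
In particular, no distribution and no symmetric discipline can give moments of larger order than those in (1.1).

## 4. The Leading Terms for Finite Variance

In this section we shall prove (1.6) and (1.7). The distribution of $S$ is fixed, with $m=\mathrm{Ex}[R]=\mathrm{Ex}[S^2]/2<\infty$. The discipline may vary with $\lambda$. We shall first find the distribution of $M$, and then show that $L$ is close to $M/m$.

Let $V$ be the equilibrium distribution function of the workload. Takács's formula (see Takács [T] or Asmussen [A]) states that
$$\Pr[M\le x]=\frac{\mathrm{Ex}[V(x-S)]}{V(x)}.$$
Since $V'(x)=\lambda\bigl(V(x)-\mathrm{Ex}[V(x-S)]\bigr)$ for almost all $x>0$, this formula can be written as
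$$\int_x^\infty\Pr[M>y]\,dy=\frac1\lambda\log\frac1{V(x)}.\tag{4.1}$$

Let $N(x)$ be the largest $n$ with $R_1+\cdots+R_n\le x$. By Proposition 1, $V(x)=1-\mathrm{Ex}[\lambda^{N(x)+1}]$. By the elementary renewal theorem and the strong law, $N(x)/x\to1/m$ in mean. Suppose now that $\lambda\to1$ and $x\to\infty$ with $\varepsilon x$ bounded. Then
$$V(x)=1-\lambda^{x/m}+o(\varepsilon x)\sim1-e^{-\varepsilon x/m}.$$
Since $V\ge\varepsilon$, the right side of (4.1) is $-\log(1-e^{-\varepsilon x/m})+o(1)$.

The integrand in (4.1) is monotone, so $\Pr[M>x]$ lies between its averages over $[x,(1+\eta)x]$ and $[(1-\eta)x,x]$. Evaluating these averages and then letting $\eta\to0$, we obtain
$$\Pr[M>x]\sim\frac{\varepsilon}{m\,(e^{\varepsilon x/m}-1)}.\tag{4.2}$$
In the range considered, this quantity has order $1/x$. It changes by a factor $1+O(\eta)$ when $x$ does.

Now let $\lambda\to1$ and $l\to\infty$ with $\varepsilon l$ bounded, and fix a small $\eta>0$. Since $R$ is nonnegative, Chernoff's bound shows that $\Pr[R_1+\cdots+R_l\le(1-\eta)ml]$ is exponentially small in $l$. By (2.2), so is the expected number of arrivals that find $l$ customers and a workload of at most $(1-\eta)ml$. Hence
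$$\Pr[L>l]\le\Pr[M>(1-\eta)ml]+o(1/l).\tag{4.3}$$

In the other direction, let $U$ be the total time in the busy period during which $Q\le l$ and $W>(1+\eta)ml$. By (2.2) and the weak law of large numbers,
$$\mathrm{Ex}[U]\le l\,\Pr[R_1+\cdots+R_l>(1+\eta)ml]=o(l).$$
Suppose that $W$ exceeds $(1+2\eta)ml$ at some time, and consider the interval of length $bl^2$ that follows the first such time. The work arriving in this interval, less the time elapsed, has mean $-\varepsilon bl^2$ and variance $2\lambda mbl^2$.

We choose $b>0$ small, depending on $\eta$, $m$ and the bound on $\varepsilon l$. Kolmogorov's inequality then shows that, with conditional probability at least $1-\eta$, the workload stays above $(1+\eta)ml$ throughout the interval. In that case either $L>l$ or $U\ge bl^2$. By Markov's inequality,
$$(1-\eta)\Pr[M>(1+2\eta)ml]\le\Pr[L>l]+o(1/l).\tag{4.4}$$
Combining (4.2), (4.3) and (4.4), and letting $\eta\to0$, we obtain (1.6).

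For integers $k\ge2$, we insert (1.6) into
$$\mathrm{Ex}[L^k]=\sum_{l\ge0}\bigl((l+1)^k-l^k\bigr)\Pr[L>l].$$
The bound (3.2) justifies dominated convergence in the variable $y=\varepsilon l$. Therefore
$$\varepsilon^{k-1}\mathrm{Ex}[L^k]\to\frac km\int_0^\infty\frac{y^{k-1}\,dy}{e^y-1}=\frac{k!\,\zeta(k)}m.$$

For $k=1$, fix a large $K$. By (3.2), the terms with $l<K$ or $l>1/(K\varepsilon)$ have a bounded sum as $\lambda\to1$. By (1.6), in the remaining terms $ml\Pr[L>l]$ is uniformly as close to $1$ as we please, provided that $K$ is large and $\varepsilon$ is small. Thus $\mathrm{Ex}[L]\sim m^{-1}\log(1/\varepsilon)$, and (1.7) is proved.

## 5. The Queue Length Process

In this section the queue starts empty and runs through successive busy periods. The distribution of $S$ is fixed, and we assume that $d(\theta)$ is regularly varying at $0$ with index $\beta\in(0,1]$. This holds with $\beta=1$ when $m<\infty$, since then $d(\theta)\sim m\theta$. It holds with $\beta=\alpha-1$ when $\Pr[S>x]$ is regularly varying with index $-\alpha$, $1<\alpha<2$ (see for example Bingham, Goldie and Teugels [B3, §8.1]).

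Define $\theta_\varepsilon$ by $d(\theta_\varepsilon)=\varepsilon$, and set
$$\tau=\frac1{\varepsilon\theta_\varepsilon},\qquad X(t)=\varepsilon\,Q(t\tau).$$

*Proposition 4:* Let $\lambda\to1$, with any symmetric disciplines. The processes $X$ are tight in the Skorokhod space $D[0,\infty)$, and their limit points are continuous. If $\beta=1$, they converge to the reflected Brownian motion $Z$ of (1.8).

When $m<\infty$ we have $\tau\sim m/\varepsilon^2$, so the proposition contains (1.8).

For the proof, fix $t_0$. Constants may now depend on $t_0$ and on the distribution of $S$, and $\varepsilon$ is taken to be small. Potter's bounds [B3, §1.5] give
$$\theta/\theta_\varepsilon\le C\max\bigl(1,d(\theta)/\varepsilon\bigr)^{2/\beta}\qquad(0<\theta\le2).\tag{5.1}$$
In particular, $1/\theta_\varepsilon$ and $\tau$ are bounded by powers of $1/\varepsilon$.

We first count the busy periods. While the server is idle, $e^{-\theta W}$ has drift $-\theta(1-\delta(\theta))$. At other times its drift is at most $\theta\delta(\theta)$. So the expected idle time in $[0,t]$ is at most
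$$\frac{t\delta(\theta)+1/\theta}{1-\delta(\theta)}.$$
Take $\theta=\theta_\varepsilon$, for which $\delta(\theta)\le2\varepsilon$. We find that the expected number of busy periods begun by time $(t_0+1)\tau$ is at most $C/\theta_\varepsilon$. Each busy period is independent of the past. Hence a bound on a probability, or on a nonnegative expected total, for one busy period extends to this whole time interval after multiplication by $C/\theta_\varepsilon$.

Applying this remark to (1.2), and using (2.3) and (5.1), we obtain for $y\ge1$
$$\Pr\Bigl[\sup_{t\le t_0+1}X(t)>y\Bigr]\le C\sup_{u\ge1}u^{2/\beta}e^{-c\sqrt{yu}}.\tag{5.2}$$
The right side tends to $0$ as $y\to\infty$.

Our next step is to show that, for every $\omega>0$,
$$\lim_{K\to\infty}\limsup_{\lambda\to1}\Pr\Bigl[\sup_{t\le t_0}\bigl|X(t)-\varepsilon A_{K\theta_\varepsilon}(t\tau)\bigr|>\omega\Bigr]=0.\tag{5.3}$$
Choose $\theta_0>\cdots>\theta_J=K\theta_\varepsilon$ so that $d(\theta_{j+1})=d(\theta_j)/2$ and $1/4<d(\theta_0)\le1/2$. Let $u_j=d(\theta_j)/\varepsilon$, so that $u_J\to K^\beta$. We apply Proposition 3 with $l=1/\varepsilon$ and $\eta=u_j^{-1/4}$. By (5.1), the inequalities
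$$\varepsilon\,|A_{\theta_j}-A_{\theta_{j+1}}|\le u_j^{-1/4}(\varepsilon A_{\theta_j}+1)\qquad(0\le j<J)$$
all hold throughout $[0,t_0\tau]$, apart from an event of probability at most $C\sum_ju_j^{2/\beta}e^{-c\sqrt{u_j}}$. The $u_j$ form a geometric progression with least term $u_J$, so this bound is small when $K$ is large. When the inequalities hold,
$$\varepsilon\,|A_{\theta_0}-A_{\theta_J}|\le Cu_J^{-1/4}(\varepsilon A_{\theta_0}+1).$$

To finish the proof of (5.3), we compare $A_{\theta_0}$ with $Q$. Fix $y$. By (2.2) and Hoeffding's inequality, with probability tending to $1$, every arrival before time $(t_0+1)\tau$ that finds $Q\le y/\varepsilon$ also finds $|Q-A_{\theta_0}|\le\varepsilon^{-2/3}$. With probability tending to $1$, moreover, no interarrival interval meeting $[0,t_0\tau]$ is longer than $\varepsilon^{-2/3}$.

Between arrivals, $Q$ is nonincreasing and $A_{\theta_0}$ decreases at rate at most $\theta_0/d(\theta_0)\le8$. At an arrival, they increase by at most $1$ and $4$, respectively. So, outside these exceptional events and the event in (5.2), we have $|Q-A_{\theta_0}|\le C\varepsilon^{-2/3}$ throughout $[0,t_0\tau]$. Since $y$ may be taken large, this proves (5.3).

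We now control the oscillations of $X$. Fix $K>1$, and set $\theta=K\theta_\varepsilon$ and $a=\varepsilon/d(\theta)$. Then $a\le1$ and $a\to K^{-\beta}$. For $p=1,2$, let $N_p(t)$ be the sum of $a\,h_\theta(S)^p$ over the customers arriving by time $t\tau$. These are compound Poisson processes with jumps at most $a$. We have
$$\mathrm{Ex}[h_\theta(S)^2]=2\,\mathrm{Ex}[h_\theta(R)h_\theta'(R)]\le2\theta d(\theta).$$
Thus each process has variance at most $2K$ per unit time, and $N_2$ has mean at most $2K$ per unit time.

Center either process. To move by more than $3a$, it must move by more than $a$ twice in succession. By Kolmogorov's inequality and the strong Markov property, this happens in a given interval of length $v$ with probability at most $(2Kv/a^2)^2$. We cover $[0,t_0]$ by intervals of length $v$. Apart from an event whose probability tends to $0$ with $v$, uniformly for small $\varepsilon$, all increments of the centered processes over times at most $v$ are then at most $9a$ in absolute value.

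The process $\varepsilon A_\theta(t\tau)$ increases by the jumps of $N_1$, whose mean rate is $\tau a\theta(1-\delta(\theta))$. Service decreases it at rate at most $\tau a\theta$. The difference between these rates is $K\delta(\theta)/d(\theta)\le2K$. So, outside the exceptional event, this process falls by at most $9a+2Kv$ in time $v$. Choosing $K$ large and then $v$ small, we deduce from (5.3) that
$$\lim_{v\to0}\limsup_{\lambda\to1}\Pr\bigl[X(s)-X(t)>\omega\text{ for some }s\le t\le\min(s+v,t_0)\bigr]=0.\tag{5.4}$$

Suppose that $\beta<1$. Since $h_\theta^2=2h_\theta-h_{2\theta}$, we have
$$a\sum_ih_\theta(r_i)^2=2\varepsilon A_\theta-\frac{d(2\theta)}{d(\theta)}\,\varepsilon A_{2\theta}.$$
By (5.2) and (5.3), for large $K$ the right side is uniformly close to $(2-2^\beta)X$ with high probability, and $2-2^\beta>0$. The left side increases only by the jumps of $N_2$. Outside the exceptional event, it therefore rises by at most $9a+2Kv$ in time $v$. Hence (5.4) also holds with $X(s)$ and $X(t)$ interchanged. Since $X(0)=0$, these two estimates give tightness and continuity of the limit points (see for example Billingsley [B2, §13]).

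Suppose finally that $\beta=1$. Let $\Gamma(t)$ be $\theta_\varepsilon$ times the difference between the work arriving by time $t\tau$ and $t\tau$. For $s>0$,
$$\mathrm{Ex}[e^{-s\Gamma(t)}]=\exp\bigl(ts\,\delta(s\theta_\varepsilon)/\varepsilon\bigr)\to\exp\bigl(t(s+s^2)\bigr).$$
Thus the Lévy process $\Gamma$ converges to Brownian motion with drift $-1$ and variance $2$ (see for example Kallenberg [K1, Ch. 15]). By continuity of the reflection map, $\widehat W(t)=\theta_\varepsilon W(t\tau)$ converges to $Z$.

If $\varepsilon n\to y<\infty$, then
$$\mathrm{Ex}\bigl[e^{-s\theta_\varepsilon(R_1+\cdots+R_n)}\bigr]=\bigl(1-d(s\theta_\varepsilon)\bigr)^n\to e^{-sy}.$$
So $\theta_\varepsilon(R_1+\cdots+R_n)-\varepsilon n\to0$ in probability, uniformly for bounded $\varepsilon n$. By (2.2), the expected measure of the set of $t\le t_0$ with $|X(t)-\widehat W(t)|>\omega$ is at most
$$C\varepsilon\sum_{n\ge1}\lambda^{n-1}\Pr\bigl[\,|\theta_\varepsilon(R_1+\cdots+R_n)-\varepsilon n|>\omega\bigr],$$
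and this tends to $0$.

Fix a small $v$. With probability tending to $1$, every $t\le t_0-v$ thus has times $s\in[t-v,t]$ and $s'\in[t,t+v]$ at which $|X-\widehat W|\le\omega$. (If $t<v$, take $s=0$.) By (5.4), with high probability,
$$X(s)-\omega\le X(t)\le X(s')+\omega$$
for all these $t$. Since $Z$ is continuous, with high probability $\widehat W$ also varies by at most $\omega$ over times at most $v$. Together these inequalities give $|X(t)-\widehat W(t)|\le3\omega$ for all $t\le t_0-v$. As $\omega$ and $t_0$ are arbitrary, $X$ converges to $Z$. This proves Proposition 4.
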